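# Modularity versus Information Bottleneck: What Does Weight Decay Charge for Independent Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

If one network is trained with weight decay on several independent tasks, is it optimal to split it into one module per task? Existing proofs of modularity are confined to linear models. We answer this direct sum question for ReLU networks of unrestricted width. With one hidden layer, modular networks are always optimal. With $L\ge3$ layers, sharing among $k$ tasks can weaken the regularization by a factor $k^{1-2/L}$, up to logarithms, and by no more.

Our main result identifies what replaces modularity when the network is deep and the tasks are many: the squared weight norm per task becomes a mutual information. For every task with finitely many inputs, the optimal training objective with weight decay $\lambda$, taken over large depths, converges to the information bottleneck objective with multiplier $\kappa\lambda$. The constant $\kappa$ is the same for all tasks and lies in $[2e,4e]$. The networks are deterministic, and their objective contains no noise, quantization or information penalty.

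## 1 Introduction

Does a network that solves unrelated problems keep them apart? Suppose that it receives $k$ independent inputs and must predict a label for each. No input says anything about the other labels, so the natural solution consists of $k$ disjoint subnetworks. A cost on connections has long been proposed as the reason why such modules form [1]. For linear representations with non-negative activity and an energy cost, this is a theorem [2, 3]. For non-linear networks, the evidence is experimental [2, 3, 4]. In the language of complexity theory, this is a *direct sum problem*: is the weight norm needed for $k$ independent tasks $k$ times the norm needed for one? If it is not, what is the cost per task?

We answer both questions for fully connected ReLU networks with standard weight decay. Let $L$ be the number of weight matrices. The direct sum property holds exactly for $L=2$. For every $L\ge3$ it fails, and we determine the worst-case failure up to a logarithmic factor.

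For $1\ll L\ll k$, it fails for *every* task whose input helps to predict its label. A useful module needs squared norm at least $(1-o(1))L$. A shared network needs only a constant per task, and this constant is proportional to the number of nats that the prediction retains about the input. The dimension of the input, its geometry and the complexity of the labelling rule play no role in the limit.

This also bears on a second problem. The information bottleneck (IB) principle [5] asks for a representation $T$ that minimizes $\beta I(X;T)-I(T;Y)$. It was proposed as a description of deep learning in [6, 7] and disputed in [8, 9], in part because the training objective contains no information term. Jacot [11] suggested that the low-rank bias of weight decay might account for the compression. We show that, per task and at large depth, cross-entropy with weight decay has exactly the IB functional as its optimal value, up to the additive constant $H(Y)$. We also show that the outputs of optimal networks solve the IB problem.

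## 2 Related work

**Modularity.** The papers [2, 3] give conditions on independent or range-independent sources under which optimal linear representations are modular. Their cost penalizes activity as well as weights, while ours penalizes only weights. For shallow networks whose tasks share one input, weight decay encourages neuron sharing [12, 13]. Our tasks have independent inputs, so they have no common features. Superposition of sparse independent features is studied in [14], where a narrow layer is imposed. We do not restrict the width.

**Low-rank bias.** Minimum-norm deep ReLU networks have nearly low-rank weights [15]. For a fixed function, the minimal squared norm divided by $L$ is asymptotically sandwiched between two notions of rank [10], and its first correction is bounded in [11]. See [16] for the associated function spaces. Any finite dataset can be fitted with rank one [10], so the leading term does not distinguish between finite tasks. Súkeník, Lampert and Mondelli [17] show that orthogonal class features are beaten by a low-rank non-negative code, which passes unchanged through the middle layers and is expanded by the last ReLU. Our two explicit constructions use this layout with different codes. Packing many symbols into one number is standard in memorization results [18].

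**Information bottleneck.** IB is a rate-distortion problem for a noisy source, in the sense of [19]. This led [20] to classify several inputs jointly with one network. Variational methods impose IB through a stochastic encoder and an explicit penalty [21]. To our knowledge, the functional has not previously been derived from weight decay. Our main theorem is analogous to the equality of information and amortized communication [22]. Its proof uses an idea of [23]: a black box that reproduces a source with small distortion can serve as a communication channel.

## 3 Preliminaries

A network of depth $L\ge2$ computes
$$F(x)=W_L\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,$$
where $\sigma$ is the ReLU and the hidden widths are arbitrary. Biases are not penalized. We write
$$\|\theta\|^2=\sum_l\|W_l\|_F^2,\qquad P(\theta)=\prod_l\|W_l\|_F.$$
The function $F$ is $P(\theta)$-Lipschitz. Multiplying each $W_l$ by $\alpha_l>0$ and each $b_l$ by $\alpha_1\cdots\alpha_l$ multiplies $F$ by $\prod_l\alpha_l$. By the AM–GM inequality,
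$$\|\theta\|^2\ge L\,P(\theta)^{2/L},\tag{1}$$
and rescaling gives a network with the same $F$ and $P$ that attains equality. (If $P=0$, then $F$ is constant and all weights can be set to zero.) Information is measured in nats, and $h_2$ is the binary entropy.

**Definition 1.** A *task* consists of a random pair $(X,Y)$ and a loss $\ell$. Here $X\in\mathbb R^d$ has finite variance, $Y$ lies in a compact set $\mathcal Y$, and $\ell:\mathbb R^c\times\mathcal Y\to[0,\infty)$ is continuous and convex in its first argument. We require that, for every $\varepsilon>0$, some bounded map $\pi$ computed by a ReLU network satisfies
$$\ell(\pi(u),y)\le\ell(u,y)+\varepsilon\quad\text{for all }u,y.\tag{2}$$
The task is *finite* if $X$ takes finitely many values.

For the squared and absolute losses, $\pi$ is a clipping. For cross-entropy on logits, take $\pi(u)_j=\max(u_j-\max_iu_i,\,-\ln(c/\varepsilon))$. By convexity and continuity, $\ell$ is Lipschitz on bounded sets, uniformly in $y$.

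**Training on independent tasks.**

**Definition 2.** Let $(X_i,Y_i)_{i\le k}$ be independent copies of $(X,Y)$, and let $\mathbf X=(X_1,\dots,X_k)$. For a network $F=(F_1,\dots,F_k):\mathbb R^{kd}\to\mathbb R^{kc}$, set
$$\mathrm{Risk}(\theta)=\frac1k\sum_{i=1}^k\mathbb E\,\ell(F_i(\mathbf X),Y_i),\qquad \mathrm{Cost}(\theta)=\frac{\|\theta\|^2}{k}.$$
The optimal objective at depth $L$ and weight decay $\lambda>0$ is
$$\mathcal L_{k,L}(\lambda)=\inf_\theta\ \mathrm{Risk}(\theta)+\lambda\,\mathrm{Cost}(\theta).$$

A network is *modular* if all its matrices are block diagonal, with one block per task. The optimum over modular networks is $\mathcal L_{1,L}(\lambda)$, so the direct sum property reads $\mathcal L_{k,L}=\mathcal L_{1,L}$. Placing networks side by side shows that $k\mathcal L_{k,L}$ is subadditive in $k$. Hence
$$\mathcal L_{\infty,L}:=\lim_{k\to\infty}\mathcal L_{k,L}=\inf_k\mathcal L_{k,L}.$$

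**Information bottleneck.**

**Definition 3.** A *prediction* is a random vector $U\in\mathbb R^c$ that takes finitely many values and is conditionally independent of $Y$ given $X$. Its risk is $\mathbb E\,\ell(U,Y)$, and its information is $I(X;U)$. We set
$$\mathrm{IB}(\beta)=\inf_U\ \mathbb E\,\ell(U,Y)+\beta I(X;U).$$

This function is non-decreasing, concave and continuous on $[0,\infty)$. For cross-entropy, the best logits are log-posteriors, and we recover the functional of [5]:
$$\mathrm{IB}(\beta)=H(Y)+\inf_T\big[\beta I(X;T)-I(T;Y)\big].$$

## 4 Deep networks pay for information

**Where the information comes from.** Consider a chain of single neurons that multiplies its input by $g$ in each of $L$ layers. Its squared norm is $Lg^2$. It magnifies by $g^L$, and so it makes $L\ln g$ nats of its input visible at a fixed output resolution. The price per nat is $g^2/\ln g$, whose minimum is $2e$. One task has no use for order $L$ nats, but order $L$ tasks can share the chain by writing their answers as the digits of one number. Computing those answers multiplies $P(\theta)$ by a factor that disappears under the exponent $2/L$ in (1).

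**Main result.** Let $D_0=\inf_u\mathbb E\,\ell(u,Y)$ be the risk of the best constant. Our first theorem applies to all tasks.

**Theorem 4.** *Fix a task and $\lambda>0$. If $L\to\infty$ and $k/L\to\infty$, then*
$$\mathrm{IB}(2e\lambda)-o(1)\ \le\ \mathcal L_{k,L}(\lambda)\ \le\ \mathrm{IB}(4e\lambda)+o(1).$$
*The lower bound holds uniformly over all $k\ge1$. In contrast, the modular optimum $\mathcal L_{1,L}(\lambda)$ converges to $D_0$.*

If any prediction beats the best constant, then $\mathrm{IB}(4e\lambda)<D_0$ for small $\lambda$, and modular networks are suboptimal. The factor of two in Theorem 4 leaves room for other properties of the task to matter. The next theorem rules this out for finite tasks.

**Theorem 5.** *There are universal constants $2e\le\kappa\le\kappa'\le4e$ such that, for every finite task and every $\lambda>0$,*
$$\liminf_{L\to\infty}\mathcal L_{\infty,L}(\lambda)=\mathrm{IB}(\kappa\lambda),\qquad \limsup_{L\to\infty}\mathcal L_{\infty,L}(\lambda)=\mathrm{IB}(\kappa'\lambda).$$

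In words, the optimum over all networks of depth at least $L$ converges to the IB objective, and one nat costs $\kappa$ units of squared norm. For example, take cross-entropy with labels determined by the inputs. Then $\mathrm{IB}(\beta)=\min(1,\beta)H(Y)$. Learning therefore stops being worthwhile at the same weight decay, $\lambda=1/\kappa$, for every such classification problem.

The proof does not identify the optimal networks. It treats a good network for one task as a noisy channel and sends a second task through it, using source and channel codes of constant length. The coding layers can be scaled down until they cost almost nothing, and the lost gain is spread over the other $L$ layers. Since this works in both directions, all finite tasks have the same price per nat. The details are in Appendix A.1.

**Optimal networks compress.** The exact output of a deterministic network may reveal its whole input through insignificant digits [9]. We therefore measure information at an arbitrary but fixed resolution.

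**Definition 6.** A *readout* consists of a map $\pi$ from $\mathbb R^c$ to a compact box, computed by a ReLU network, and a continuous map $q$ from that box to the distributions on a finite set $\mathcal A$. Given a network for $k$ copies, draw $J$ uniformly from $\{1,\dots,k\}$ and draw $A\sim q(\pi(F_J(\mathbf X)))$. We set $\mathrm{Info}(\theta)=I(X_J;A)$.

**Theorem 7.** *Fix a finite task and $\lambda>0$. Let $\theta_j$ be networks whose depths tend to infinity and whose objectives converge to $\mathrm{IB}(\kappa\lambda)$. Then, for every readout,*
$$\limsup_{j\to\infty}\big[\mathrm{Risk}(\theta_j)+\kappa\lambda\,\mathrm{Info}(\theta_j)\big]\le\mathrm{IB}(\kappa\lambda).$$

Take $\pi$ from (2), and let $q$ be a partition of unity associated with a fine grid $\mathcal A\subset\mathbb R^c$. For any $\varepsilon>0$, this gives a readout such that every network satisfies
$$\mathbb E\,\ell(A,Y_J)\le\mathrm{Risk}(\theta)+\varepsilon.\tag{3}$$
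Theorem 7 says that this rounded output is asymptotically an $\varepsilon$-optimal solution of the IB problem.

## 5 Modularity is guaranteed only with one hidden layer

We now fix the depth and ask how much sharing can save.

**Theorem 8.** *For every task, $k\ge1$, $L\ge2$ and $\lambda>0$,*
$$\mathcal L_{1,L}\big(\lambda k^{2/L-1}\big)\le\mathcal L_{k,L}(\lambda)\le\mathcal L_{1,L}(\lambda).$$
*In particular, $\mathcal L_{k,2}=\mathcal L_{1,2}$.*

The reason is that each task must pay for its own columns of $W_1$ and its own rows of $W_L$. Only the matrices in between can be shared. On sparse tasks, they can be shared almost entirely.

**Theorem 9.** *Let $L\ge3$ and $k=2^r-1$. There is a finite task with squared loss and $D_0=1$ such that*
$$\mathcal L_{1,L}(\lambda)=1\ \text{ for }\lambda\ge\frac2L,\qquad \mathcal L_{k,L}(\lambda)\le\frac12\ \text{ for }\lambda\le\frac{k^{1-2/L}}{16\,L\,r^{4/3}}.$$

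Thus the factor $k^{1-2/L}$ in Theorem 8 is optimal up to $O(\log^{4/3}k)$ at every depth. The construction carries the binary address of the active task through the middle layers and decodes it with a Walsh–Hadamard transform. Both proofs are in Appendix A.2.

## 6 Conclusion

Weight decay obeys a direct sum theorem with one hidden layer and at no larger depth. For deep networks trained on many independent tasks, the norm per task is proportional to mutual information, and the training objective becomes the information bottleneck.

Some questions remain open. We locate $\kappa$ only within a factor of two, and we do not prove that $\kappa=\kappa'$. For inputs with infinite support, we obtain the two-sided bound of Theorem 4 but not the identity of Theorem 5. Finally, our results concern global optima at unrestricted width. The construction behind Theorem 4 has one layer of width exponential in $L$, and we do not claim that gradient descent finds it.

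## References

[1] J. Clune, J.-B. Mouret, H. Lipson. The evolutionary origins of modularity. *Proc. R. Soc. B*, 2013.

[2] J. Whittington, W. Dorrell, S. Ganguli, T. Behrens. Disentanglement with biological constraints: A theory of functional cell types. *ICLR*, 2023.

[3] W. Dorrell et al. Range, not independence, drives modularity in biologically inspired representations. *ICLR*, 2025.

[4] R. Csordás, S. van Steenkiste, J. Schmidhuber. Are neural nets modular? Inspecting functional modularity through differentiable weight masks. *ICLR*, 2021.

[5] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. *Allerton*, 1999.

[6] N. Tishby, N. Zaslavsky. Deep learning and the information bottleneck principle. *ITW*, 2015.

[7] R. Shwartz-Ziv, N. Tishby. Opening the black box of deep neural networks via information. arXiv:1703.00810, 2017.

[8] A. Saxe et al. On the information bottleneck theory of deep learning. *ICLR*, 2018.

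[9] Z. Goldfeld et al. Estimating information flow in deep neural networks. *ICML*, 2019.

[10] A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. *ICLR*, 2023.

[11] A. Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. *NeurIPS*, 2023.

[12] J. Shenouda, R. Parhi, K. Lee, R. Nowak. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. *JMLR*, 2024.

[13] J. Nakhleh, J. Shenouda, R. Nowak. The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696, 2024.

[14] N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.

[15] N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.

[16] G. Ongie, R. Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

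[17] P. Súkeník, C. Lampert, M. Mondelli. Neural collapse versus low-rank bias: Is deep neural collapse really optimal? arXiv:2405.14468, 2024.

[18] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

[19] R. Dobrushin, B. Tsybakov. Information transmission with additional noise. *IRE Trans. Inf. Theory*, 1962.

[20] M. Soflaei et al. Aggregated learning: A vector-quantization approach to learning neural network classifiers. *AAAI*, 2020.

[21] A. Alemi, I. Fischer, J. Dillon, K. Murphy. Deep variational information bottleneck. *ICLR*, 2017.

[22] M. Braverman, A. Rao. Information equals amortized communication. *FOCS*, 2011.

[23] M. Agarwal, A. Sahai, S. Mitter. Coding into a source: A direct inverse rate-distortion theorem. *Allerton*, 2006.

[24] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[25] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

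## A Proofs

### A.1 Deep networks pay for information

We use Shannon's rate-distortion theorem [24, Chapter 10] in the following form.

**Source coding.** Let $Z$ take finitely many values, and let $U$ be a prediction of $Y$ from $Z$ with risk $D$. Fix $I_1>I(Z;U)$ and $\varepsilon>0$. For all large $n$, one can encode $n$ independent copies of $Z$ into one of $M=\lceil e^{nI_1}\rceil$ indices, and decode that index into $n$ values of $U$, with average risk at most $D+\varepsilon$. This is the usual theorem with distortion $\mathbb E[\ell(u,Y)\mid Z=z]$.

We first prove the theorems, and then the three lemmas on which they rely.

**Proof of Theorem 4.** *Lower bound.* Fix $\varepsilon>0$ and a map $\pi$ satisfying (2). Given a network, apply Lemma 10 to $\mathbf X$ with $\rho=L^{1/L}$. This gives $T$ and $\hat F$ with
$$\frac1k\sum_i\mathbb E\|F_i-\hat F_i\|^2\le\frac{\mathbb E\|X-\mathbb EX\|^2}{L^2},\qquad I(\mathbf X;T)\le\frac{\rho^2\|\theta\|^2}{2e}.$$
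Let $U_i$ be $\pi(\hat F_i)$ rounded to a fine finite grid. It is a prediction for $(X_i,Y_i)$, since the other inputs and the randomness of $T$ are independent of that pair. The function $\ell(\pi(\cdot),y)$ is Lipschitz uniformly in $y$, so the average risk of the $U_i$ is at most $\mathrm{Risk}(\theta)+2\varepsilon+O(1/L)$.

Independence of the $X_i$ gives $\sum_iI(X_i;U_i)\le I(\mathbf X;T)$. Averaging the definition of IB over $i$, we obtain
$$\mathrm{IB}(2e\lambda/\rho^2)\le\mathrm{Risk}(\theta)+\lambda\,\mathrm{Cost}(\theta)+2\varepsilon+O(1/L).$$
The implied constant depends only on the task and $\varepsilon$. Since $\rho\to1$, the lower bound follows.

*Upper bound.* Fix a prediction $U$ and $\varepsilon>0$. Lemma 11 gives a network for $O(L)$ copies of the task. Place as many such networks side by side as fit into $k$, and output zero on the remaining $O(L)=o(k)$ tasks. The objective is at most
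$$\mathbb E\,\ell(U,Y)+\varepsilon+\lambda\big(4eI(X;U)+\varepsilon\big)+o(1).$$
Now take the infimum over $U$ and $\varepsilon$.

*Modular networks.* Constant outputs give $\mathcal L_{1,L}\le D_0$. A single-task network with objective at most $D_0+1$ has bounded $\|\theta\|^2$, so $P(\theta)\to0$ by (1). By (2), its risk is then at least
$$\mathbb E\,\ell(\pi(F(\mathbb EX)),Y)-\varepsilon-o(1)\ge D_0-\varepsilon-o(1).\qquad\square$$

**Proof of Theorems 5 and 7.**

**Step 1: The constants.** In the *bit task*, $X=Y$ is uniform on $\{0,1\}$ and $\ell(u,y)=|u-y|$. Flipping the bit with probability $D\le1/2$ gives a prediction $U_D$ with risk $D$ and information $\ln2-h_2(D)$.

Conversely, clip any output of risk at most $D$ to $[0,1]$, and draw a bit with that mean. This is a readout, and it errs with probability at most $D$. By Fano's inequality, its information is at least $\ln2-h_2(D)$.

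Put $R_*=\ln2-h_2(1/4)$. Let $R_*\kappa_L$ be the infimum of the cost over depth-$L$ networks that have risk at most $1/4$ on some number of copies of the bit task. Define
$$\kappa=\liminf_L\kappa_L,\qquad\kappa'=\limsup_L\kappa_L.$$
Lemma 11, applied to $U_{1/4-\varepsilon}$ with $\varepsilon\to0$, gives $\kappa'\le4e$.

**Step 2: From bits to the task.** Fix a finite task, a prediction $U$ and $\varepsilon>0$. The networks that define $\kappa_L$ have $\mathrm{Info}\ge R_*$ for the readout of Step 1. Lemma 12 converts them into networks for the given task, so
$$\mathcal L_{\infty,L+\Delta}(\lambda)\le\mathbb E\,\ell(U,Y)+\varepsilon+\lambda K^{1/L}\big(I(X;U)+\varepsilon R_*\big)\kappa_L+\lambda\varepsilon.$$
Take the lower or upper limit in $L$, and then the infimum over $\varepsilon$ and $U$. This proves "$\le$" in both identities of Theorem 5.

**Step 3: From the task to bits.** Fix a readout, and let $\Delta$ be as in Lemma 12. Consider networks $\theta_j$ for the given task, with bounded cost and depths $L_j\to\infty$. We claim that
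$$\limsup_j\big[\kappa_{L_j+\Delta}\,\mathrm{Info}(\theta_j)-\mathrm{Cost}(\theta_j)\big]\le0.\tag{4}$$
Since $\mathrm{Info}(\theta_j)\le H(X)$, it suffices to treat subsequences along which it converges. If the limit is zero, the claim is immediate.

Otherwise, let $R>0$ be smaller than the limit. Apply Lemma 12 with the bit task as target and with the prediction $U_{1/4-\varepsilon}$. For large $j$,
$$R_*\kappa_{L_j+\Delta}\le K^{1/L_j}\left(\frac{\ln2-h_2(1/4-\varepsilon)}{R}+\varepsilon\right)\mathrm{Cost}(\theta_j)+\varepsilon.$$
Multiply by $R/R_*$. Letting $j\to\infty$, then $\varepsilon\to0$, and then $R$ increase to the limit proves (4).

Theorem 7 follows from (4), since its networks have bounded cost and $\liminf_j\kappa_{L_j+\Delta}\ge\kappa$.

**Step 4: The lower bounds.** Choose a readout satisfying (3). For each $L$, choose a network whose objective is within $1/L$ of $\mathcal L_{\infty,L}(\lambda)$. These networks have bounded cost, and $A$ is a prediction for $(X_J,Y_J)$. By (3) and (4),
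$$\mathcal L_{\infty,L}(\lambda)\ge\mathrm{IB}(\kappa_{L+\Delta}\lambda)-\varepsilon-o(1).$$
Since IB is continuous and monotone, "$\ge$" follows in both identities.

Finally, for the bit task,
$$\mathrm{IB}(\beta)=\min_{0\le D\le1/2}\big[D+\beta(\ln2-h_2(D))\big].$$
The minimizer $D=1/(1+e^{1/\beta})$ has positive information, so this function is strictly increasing. Theorem 4 gives $\mathrm{IB}(2e\lambda)\le\mathrm{IB}(\kappa\lambda)$, and hence $\kappa\ge2e$. $\square$

The first lemma combines layer-by-layer approximation, as in covering arguments [25], with the Gaussian test channel [24].

**Lemma 10.** *Let $F$ have depth $L$, let $Z$ be a random input with $V=\mathbb E\|Z-\mathbb EZ\|^2<\infty$, and let $\rho>0$. There are a randomized function $T$ of $Z$ and a function $\hat F$ of $T$ such that*
$$\mathbb E\|F(Z)-\hat F\|^2\le\rho^{-2L}V,\qquad I(Z;T)\le\frac{\rho^2\|\theta\|^2}{2e}.$$

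*Proof.* We build $T$ layer by layer and maintain an estimate $\hat h$, computed from $T$, of the current activation $h$. Initially $T$ is empty, $h=Z$ and $\hat h=\mathbb EZ$.

Let the next layer have bias $b$ and singular value decomposition $W=\sum_js_ju_jv_j^\top$. Put
$$\xi_j=\langle v_j,h-\hat h\rangle,\qquad m_j=\mathbb E\xi_j^2,\qquad g_j=\rho^2s_j^2.$$
If $g_j>1$ and $m_j>0$, append $\eta_j=\xi_j+N_j$ to $T$, where $N_j$ is an independent centered Gaussian of variance $m_j/(g_j-1)$. In this case, set $\hat\xi_j=(1-1/g_j)\eta_j$, which gives
$$\mathbb E(\xi_j-\hat\xi_j)^2=\frac{m_j}{g_j^2}+\frac{m_j(g_j-1)}{g_j^2}=\frac{m_j}{g_j}.$$
For all other $j$, set $\hat\xi_j=0$. In both cases, $s_j^2\,\mathbb E(\xi_j-\hat\xi_j)^2\le m_j/\rho^2$.

Therefore $W\hat h+b+\sum_js_j\hat\xi_ju_j$ estimates $Wh+b$ with mean squared error at most $\rho^{-2}\,\mathbb E\|h-\hat h\|^2$. Applying $\sigma$ does not increase the error. After $L$ layers, this proves the first claim.

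Given $Z$ and the previous part of $T$, the only randomness in $\eta$ is the noise. A Gaussian maximizes differential entropy at a given second moment, so
$$I(Z;\eta\mid T_{\rm previous})\le\sum_j\frac12\ln\frac{\mathbb E\eta_j^2}{\mathbb EN_j^2}=\sum_j\frac12\ln g_j\le\frac{\rho^2\|W\|_F^2}{2e}.$$
The sums run over the appended coordinates, and the last step uses $\ln g\le g/e$. The chain rule completes the proof. $\square$

**Lemma 11.** *Fix a task, a prediction $U$ with risk $D$ and information $I$, and $\varepsilon>0$. For all large $L$, there is a depth-$L$ network for $O(L)$ copies of the task with risk at most $D+\varepsilon$ and cost at most $4eI+\varepsilon$.*

*Proof.* **Step 1: A code of constant length.** For each coordinate $X^a$ of $X$, choose a countable dense set of thresholds at which its distribution function has a finite derivative. Let $Z$ consist of finitely many of the bits $\mathbf 1[X^a>t]$.

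As more bits are included, $\Pr(U=u\mid Z)$ converges to $\Pr(U=u\mid X)$ in $L^1$, by martingale convergence. We can thus fix $Z$ so that a prediction drawn from $\Pr(U=\cdot\mid Z)$ has risk at most $D+\varepsilon/3$. Its information is $I(Z;U)\le I$.

Source coding now gives constants $n$ and $M\ge2$, and a code for $n$ copies of $Z$ with indices in $\{0,\dots,M-1\}$. Its risk is at most $D+2\varepsilon/3$, and
$$\frac{4e\ln M}{n}\le4eI+\frac\varepsilon2.$$

**Step 2: The network.** Put $m=\lfloor L/(4\ln M)\rfloor$ and $N=M^m\le e^{L/4}$. We serve $m$ groups of $n$ tasks. Implied constants below do not depend on $L$.

- The first hidden layer contains $\sigma(x^a-t)$ and $\sigma(x^a-t-L^{-2})$ for each task and threshold. Their difference, multiplied by $L^2$, is the required bit unless $x^a\in(t,t+L^{-2})$. Hence all bits are correct with probability $1-O(1/L)$, and $\|W_1\|_F=O(\sqrt m)$.
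- The second hidden layer has one neuron for each group and each bit pattern. It computes $\sigma(1-\text{Hamming distance to the pattern})$, where the distance is an affine function of the bits. Thus $\|W_2\|_F=O(L^2\sqrt m)$.
- The code index $w_j$ of group $j$ is linear in these indicators. The third hidden layer is the single neuron $z=\sum_{j=0}^{m-1}M^jw_j$, and $\|W_3\|_F=O(N)$.
- The next $L-5$ layers copy $z\ge0$ with weight one.
- The last hidden layer contains $\sigma(z-t)$ for $t=0,\dots,N-1$, so $\|W_{L-1}\|_F=\sqrt N$.
- Each integer $z\in\{0,\dots,N-1\}$ determines all $mn$ decoded predictions. The output interpolates these values linearly and is constant outside $[0,N-1]$. The columns of $W_L$ are the changes of slope, so $\|W_L\|_F=O(\sqrt{mN})$.

**Step 3: Risk and cost.** Each output always lies in the convex hull of the values of $U$, so the loss is bounded. The risk is therefore at most $D+2\varepsilon/3+O(1/L)$.

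Moreover, $P(\theta)\le L^{O(1)}N^2\le L^{O(1)}e^{L/2}$. After rescaling to equality in (1), we have $\|\theta\|^2\le(1+o(1))eL$. Dividing by $mn$ gives a cost of at most $(1+o(1))\,4e\ln M/n$. $\square$

**Lemma 12.** *Consider two finite tasks $\mathcal T$ and $\mathcal T'$. Fix a readout for $\mathcal T$, numbers $R,\varepsilon>0$, and a prediction for $\mathcal T'$ with risk $D'$ and information $I'$. There are a constant $K$, and an integer $\Delta$ depending only on the readout, with the following property.*

*For all $k$ and $L$, every depth-$L$ network $\theta$ for $k$ copies of $\mathcal T$ with $\mathrm{Info}(\theta)\ge R$ yields a depth-$(L+\Delta)$ network $\theta'$ for some number of copies of $\mathcal T'$ such that*
$$\mathrm{Risk}(\theta')\le D'+\varepsilon,\qquad \mathrm{Cost}(\theta')\le K^{1/L}\Big(\frac{I'}R+\varepsilon\Big)\mathrm{Cost}(\theta)+\varepsilon.$$

*Proof.* **Step 1: A randomized scheme.** Let $\mathcal X$ be the input set of $\mathcal T$, and let $\mu$ be its input distribution. Choose $0<R_1<R$ and $I_1>I'$ with $I_1/R_1<I'/R+\varepsilon$.

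For large $n$, source coding gives a code for $n$ copies of $\mathcal T'$ with $M=\lceil e^{nI_1}\rceil$ indices and risk at most $D'+\varepsilon/3$. Put $b=\lceil\ln M/R_1\rceil$. Then $b/n\le I'/R+\varepsilon$ for large $n$.

We solve $k$ groups of $n$ copies of $\mathcal T'$ with $b$ parallel copies of $\theta$. Each group receives an independent codebook of $M$ words in $\mathcal X^b$, whose letters are drawn independently from $\mu$. We also draw independent uniform shifts $\tau_1,\dots,\tau_b$ modulo $k$.

Group $j$ computes its source code index and selects the corresponding word. It feeds letter $t$ of this word into position $j+\tau_t$ of copy $t$. It then applies the readout to the output at that position and obtains a symbol $A_t$.

**Step 2: Decoding.** Condition on the inputs and labels of $\mathcal T'$. Over the random codebooks, all $kb$ transmitted letters are independent with law $\mu$. For a fixed group, the $b$ pairs consisting of a transmitted letter and its received symbol are therefore independent copies of $(X_J,A)$ from Definition 6. The group's other words are independent of these pairs.

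Define
$$\imath(x,a)=\ln\Pr(X_J=x\mid A=a)-\ln\mu(x).$$
Its mean is $\mathrm{Info}(\theta)\ge R$. Both logarithms are non-positive, and $t\ln^2t\le1$ on $[0,1]$, so its second moment is at most $2|\mathcal X|$.

Decode to the first word $(x_1,\dots,x_b)$ that satisfies
$$\sum_t\imath(x_t,A_t)>\gamma:=\frac{b(R+R_1)}2,$$
and to an arbitrary fixed word if there is none. An independent word satisfies this inequality with probability at most $e^{-\gamma}$, by Markov's inequality applied to $e^{\sum_t\imath}$. Chebyshev's inequality controls the transmitted word. The probability of decoding the wrong index is thus at most
$$\frac{8|\mathcal X|}{b(R-R_1)^2}+e^{-b(R-R_1)/2}.$$
This bound does not depend on $\theta$, $k$ or $L$.

The group outputs the source code reconstruction of the decoded index. The loss of each reconstructed value is bounded independently of $n$. We fix $n$ so large that the expected risk is at most $D'+2\varepsilon/3$. We then fix codebooks and shifts whose risk, averaged over all groups, is at most this value.

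**Step 3: Removing the remaining randomness.** Let $G_j:\mathcal A^b\to\mathbb R^{c'n}$ be the complete decoder of group $j$, where $c'$ is the output dimension of $\mathcal T'$. Let $v_t$ be the image under $\pi$ of the output that this group reads from copy $t$. Replace the random reconstruction by its conditional mean,
$$\Psi_j(v_1,\dots,v_b)=\sum_{a\in\mathcal A^b}G_j(a)\prod_{t=1}^bq_{a_t}(v_t).$$
By convexity of the loss, the risk does not increase.

The function $\Psi_j$ is continuous on a compact box. Approximate it uniformly by a network with one hidden layer, at an additional risk of at most $\varepsilon/3$. The encoder of each group is a function on a finite set. One hidden layer computes it exactly, by projecting on a generic line and interpolating.

There are finitely many maps from $n$-tuples of inputs of $\mathcal T'$ to $\mathcal X^b$, and finitely many maps from $\mathcal A^b$ to the $M$ indices. Hence all encoder and decoder networks can be taken from a finite list that is independent of $\theta$, $k$ and $L$. Let $B$ bound the Frobenius norms of their matrices, where each decoder includes its $b$ copies of $\pi$.

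**Step 4: The norm.** Compose the networks and merge adjacent affine maps. The result has $L$ inherited layers and $\Delta$ new ones, where $\Delta$ is one plus the depth of $\pi$.

Each new matrix is block diagonal and has squared norm at most $kB^2$. The inherited matrices are $I_b\otimes W_l$, except that the first and the last are multiplied by a permuted block diagonal matrix of operator norm at most $B$.

Divide these two matrices by $B$, and multiply each new matrix by $\sqrt{\varepsilon/\Delta}/B$. With the biases rescaled accordingly, the output is multiplied by a positive constant, which we call $K^{-1/2}$. Multiplying each of the $L$ inherited matrices by $K^{1/(2L)}$ restores the output. The resulting network satisfies
$$\|\theta'\|^2\le K^{1/L}\,b\,\|\theta\|^2+\varepsilon k.$$
It serves $kn$ tasks, which gives the claimed cost. $\square$

### A.2 Modularity at a fixed depth

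**Proof of Theorem 8.** Modular networks give the upper bound.

For the lower bound, take any network for $k$ copies. Let $W_1^{(i)}$ be the columns of $W_1$ that read $X_i$, and let $W_L^{(i)}$ be the rows of $W_L$ that produce $F_i$. By independence, we can fix the other inputs at values for which the risk of task $i$ does not increase. Absorbing these values into the first bias gives a single-task network with norm product
$$P_i=\|W_L^{(i)}\|_F\,\|W_1^{(i)}\|_F\prod_{l=2}^{L-1}\|W_l\|_F.$$
The Cauchy–Schwarz inequality gives $\sum_iP_i\le P(\theta)$. Rescale each single-task network to equality in (1). By concavity of $t\mapsto t^{2/L}$, their total squared norm satisfies
$$L\sum_iP_i^{2/L}\le L\,k^{1-2/L}P(\theta)^{2/L}\le k^{1-2/L}\|\theta\|^2.$$
With weight decay $\lambda k^{2/L-1}$, their average objective is therefore at most $\mathrm{Risk}(\theta)+\lambda\,\mathrm{Cost}(\theta)$. $\square$

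**Proof of Theorem 9.** Let $X=Y$ be a Bernoulli variable with mean $p=1/(25k)$, and let
$$\ell(u,y)=\frac{(u-y)^2}{p(1-p)}.$$
Then $D_0=1$.

**One task.** The variance of $F(X)-X$ shows that the risk is at least $(1-F(1)+F(0))^2$. This is at least $(1-P)_+^2$, where $P=P(\theta)$. For $\lambda\ge2/L$, the objective is thus at least $(1-P)_+^2+2P^{2/L}\ge1$.

**Many tasks.** Index the tasks by the non-zero vectors $a\in\{0,1\}^r$. The first hidden layer computes the non-negative vector $z=\sum_ax_aa\in\mathbb R^r$, and the next $L-3$ layers copy it.

Let $\psi$ interpolate $t\bmod2$ linearly on $\{0,\dots,r\}$ and be constant outside $[0,r]$. Then $0\le\psi\le1$, and $\psi(t)=\sum_{i=0}^rc_i\sigma(t-i)$ with $|c_i|\le2$. The last hidden layer contains $\sigma(\langle s,z\rangle-i)$ for all $s\in\{0,1\}^r$ and $0\le i\le r$. The outputs are
$$F_a(x)=-2^{1-r}\sum_{s\in\{0,1\}^r}(-1)^{\langle s,a\rangle}\,\psi(\langle s,z\rangle).$$

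Let $\nu$ be the number of active tasks, that is, of coordinates with $x_a=1$. If $\nu=0$, then $F(x)=0$. If only $a'$ is active, then $\psi(\langle s,z\rangle)=(1-(-1)^{\langle s,a'\rangle})/2$, and orthogonality of characters gives $F(x)=x$.

For every input, Parseval's identity gives $\|F(x)\|\le2$. When $\nu\ge2$, it follows that
$$\|F(x)-x\|^2\le(2+\sqrt\nu)^2\le6\nu(\nu-1).$$
Since $\mathbb E\,\nu(\nu-1)\le k^2p^2$, the risk is at most $6kp/(1-p)\le1/4$.

The matrices satisfy
$$\|W_1\|_F^2\le rk,\qquad \|W_{L-1}\|_F^2\le2r^2k,\qquad \|W_L\|_F^2\le32r,$$
and each copying layer has squared norm $r$. Hence $P(\theta)^2\le64k^2r^{L+1}$. Rescaling to equality in (1) and using $L\ge3$ gives
$$\mathrm{Cost}(\theta)\le4L\,r^{4/3}k^{2/L-1}.$$
For the stated range of $\lambda$, the regularization term is at most $1/4$, and so the objective is at most $1/2$. $\square$
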